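# A Short Martingale Proof of the Error Bound for Error Compensated Quantized SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Error compensation is a standard way to limit the damage that gradient quantization does to distributed training. For quadratic objectives, Wu et al. (2018) quantified its effect through a mean-square error bound for their ECQ-SGD algorithm. In this paper, we give a simpler proof of that bound, with the same constants and for all hyper-parameters. We track the conditional expectation of the final error, which reduces the proof to a one-step identity and the Pythagorean theorem. No recursion is unrolled and no double sum appears. The argument also avoids an independence claim in the original proof that fails for the quantizer in question.

## 1. Introduction

When a model is trained on many machines, exchanging gradients can cost more than computing them. Quantization shortens the messages but adds noise to every update (Alistarh et al., 2017). Error feedback counters this noise by storing what was lost in rounding and sending it later (Seide et al., 2014).

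Wu et al. (2018) combined unbiased quantization with a discounted error memory in their ECQ-SGD algorithm. Their main theorem bounds the expected squared distance to the minimizer of a quadratic, with an explicit matrix weight for each past quantization error. Their proof solves the recursions for the iterate and for the memory, substitutes one solution into the other, and reorders the resulting double sum. It then discards the cross terms by treating all noises as independent.

In this paper, we fix the final iteration and follow a single vector: the error that would remain at that iteration if no further noise arrived. Each step changes this vector only by the two fresh noises, multiplied by exactly the matrices in the theorem. The bound follows by adding up the variances of these changes. The device is classical, and our contribution is its use to shorten this proof. We also give two lemmas for comparing the bound with that of QSGD. The proof of the theorem uses neither.

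Section 2 discusses earlier work. Sections 3 and 4 describe the problem and the algorithm, Section 5 states the results, and Section 6 concludes. All proofs follow the references, and the main one is in Section B.

## 2. Related Works

Error feedback has been analysed in several ways. For the particular bound studied here, the only earlier proof we know is that of Wu et al. (2018).

**Quadratic Objectives.** The algorithm, the error bound and the matrices $\Theta^{(k)}$ below are due to Wu et al. (2018). Khirirat et al. (2019) unroll error compensated gradient descent as a linear system. Their Remark 1 treats the case $\alpha=\beta$ and already isolates the factor $H-\beta I$ that appears in our proof of Lemma 2.

**Virtual Iterates.** Building on Mania et al. (2017), Stich et al. (2018) and Stich & Karimireddy (2019) analyse the iterate after subtracting the stored error from it. Our auxiliary vector is a variant of theirs, with matrix weights that depend on the remaining time. Berg Thomsen et al. (2025) obtain tight rates for contractive compressors through Lyapunov functions. These results cover wider function classes, but do not give the weights $\Theta^{(k)}$.

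**Martingale Methods.** Conditioning a final quantity on a growing history is Doob's construction (see Doob, 1953). Frikha & Menozzi (2012) use it to prove concentration bounds for stochastic approximation. In a linear system, the coefficients of this martingale obey the usual backward, or adjoint, recursion.

## 3. Preliminaries

The objective is
$$
f(w)=\tfrac12 w^TAw+b^Tw,\qquad w\in\mathbb R^d,
$$
where $A$ is symmetric with extreme eigenvalues $0<a_1\le a_2$. Its minimizer is $w^*=-A^{-1}b$. We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm.

There are $P$ nodes. In iteration $k$, node $p$ computes a stochastic gradient
$$
g_p^{(k)}=Aw^{(k)}+b+\xi_p^{(k)}.
$$
Dropping the node index denotes the average over nodes, as in $\xi^{(k)}=\frac1P\sum_p\xi_p^{(k)}$.

We use the Pythagorean theorem in the following form. If $u$ and $v$ are square-integrable random vectors, $u$ is $\mathcal F$-measurable and $\mathbb E[v\mid\mathcal F]=0$, then
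$$
\mathbb E\|u-v\|^2=\mathbb E\|u\|^2+\mathbb E\|v\|^2. \tag{1}
$$
Indeed, $\mathbb E\langle u,v\rangle=\mathbb E\langle u,\mathbb E[v\mid\mathcal F]\rangle=0$.

## 4. Error Compensated Quantized SGD

Let $Q$ be an unbiased stochastic quantizer that uses fresh randomness at each call. ECQ-SGD has a learning rate $\eta>0$, a compensation coefficient $\alpha\ge0$ and a decay factor $\beta\in[0,1]$. From a given $w^{(0)}$ and $h_p^{(0)}=0$, it iterates
$$
\begin{aligned}
\tilde g_p^{(k)}&=Q\big(g_p^{(k)}+\alpha h_p^{(k)}\big),\\
h_p^{(k+1)}&=\beta h_p^{(k)}+g_p^{(k)}-\tilde g_p^{(k)},\\
w^{(k+1)}&=w^{(k)}-\eta\,\tilde g^{(k)}.
\end{aligned}
$$
The case $\alpha=0$ is QSGD. Denote the quantization error by $\varepsilon_p^{(k)}=\tilde g_p^{(k)}-g_p^{(k)}-\alpha h_p^{(k)}$, and put
$$
x^{(k)}=w^{(k)}-w^*,\qquad H=I-\eta A,\qquad \rho=\beta-\alpha.
$$
Averaged over nodes, the updates read
$$
\begin{aligned}
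x^{(k+1)}&=Hx^{(k)}-\eta\big(\alpha h^{(k)}+\xi^{(k)}+\varepsilon^{(k)}\big),\\
h^{(k+1)}&=\rho h^{(k)}-\varepsilon^{(k)}.
\end{aligned}\tag{2}
$$

Let $\mathcal F_k$ be the history before iteration $k$, and let $\mathcal F_k^+$ also contain the stochastic gradients of that iteration. We assume that the noises are square-integrable and satisfy
$$
\mathbb E[\xi^{(k)}\mid\mathcal F_k]=0,\qquad \mathbb E[\varepsilon_p^{(k)}\mid\mathcal F_k^+]=0. \tag{3}
$$

This includes the setting of Wu et al. Their gradient noises are i.i.d. with zero mean and finite variance, which gives the first condition. Their quantizer rounds each coordinate of $v$, without bias, to a neighbouring multiple of $\|v\|/s$ or of $\|v\|_\infty/s$, where $s$ is a positive integer. This gives the second condition. It also gives $\|Q(v)-v\|\le\sqrt d\,\|v\|/s$, so all variables are square-integrable by induction.

The noises need not be independent. Take $P=1$, $d=2$, $s=1$, Euclidean scaling and $w^{(0)}=w^*$, and let $\xi^{(0)}$ be uniform on $\{0,\pm(1,1)\}$. The entries of $Q(\pm(1,1))$ lie in $\{0,\pm\sqrt2\}$, so $\varepsilon^{(0)}=0$ exactly when $\xi^{(0)}=0$.

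## 5. Theoretical Analysis

We first record a variance bound, which is needed only for the comparison with QSGD. We then state the main theorem, explain how its proof is shortened, and make the comparison.

### 5.1. Variance Bound of Quantization Error

With Euclidean scaling, the quantizer above satisfies
$$
\mathbb E\|Q(v)-v\|^2\le\gamma\|v\|^2\quad\text{for all }v\in\mathbb R^d, \tag{4}
$$
where $\gamma=\min(d/s^2,\sqrt d/s)$ (Alistarh et al., 2017).

**Lemma 1.** *Assume (4), and suppose that $\mathbb E\|g_p^{(k)}\|^2\le B$ for all $p,k$ and that $\alpha^2\gamma+\rho^2<1$. Then $\kappa=\alpha\sqrt{\gamma/(1-\rho^2)}$ is less than $1$, and for all $k$,*
$$
\mathbb E\|\varepsilon^{(k)}\|^2\le\frac{1}{(1-\kappa)^2}\cdot\frac{\gamma B}{P}.
$$

*Proof.* See Section A. ∎

Wu et al. state a bound that is uniform in $k$ with the smaller factor $1/(1-\kappa^2)$. Their derivation treats $g_p^{(k)}$ and $h_p^{(k)}$ as independent, although both depend on earlier quantization errors. We do not recover that factor. It plays no part in the main theorem.

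### 5.2. Convergence for Quadratic Optimization

**Theorem 1** (Wu et al., 2018, Theorem 1). *Suppose that $\|w^{(0)}-w^*\|\le R$ and that $\mathbb E\|\xi^{(k)}\|^2\le\sigma^2$ for all $k$. Then for every $t\ge0$,*
$$
\begin{aligned}
\mathbb E\|w^{(t+1)}-w^*\|^2\le{}& R^2\|H^{t+1}\|^2+\eta^2\sigma^2\sum_{k=0}^{t}\|H^{k}\|^2\\
&+\eta^2\,\mathbb E\|\varepsilon^{(t)}\|^2+\eta^2\sum_{k=0}^{t-1}\|\Theta^{(k)}\|^2\,\mathbb E\|\varepsilon^{(k)}\|^2,
\end{aligned}\tag{5}
$$
*where*
$$
\Theta^{(k)}=H^{t-k}-\sum_{l=k+1}^{t}\alpha(\beta-\alpha)^{l-k-1}H^{t-l}.
$$

*Proof.* See Section B. ∎

The original statement takes $R$ to be a supremum of $\|w-w^*\|$. Requiring it to bound only the initial distance can only strengthen the result.

The proof constructs vectors $y^{(k)}$ that run from $H^{t+1}x^{(0)}$ to $x^{(t+1)}$ and satisfy
$$
y^{(k+1)}=y^{(k)}-\eta H^{t-k}\xi^{(k)}-\eta\,\Theta^{(k)}\varepsilon^{(k)}.
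$$
The memory, which makes the ECQ-SGD update biased, is absent from the increment. In fact $y^{(k)}=\mathbb E[x^{(t+1)}\mid\mathcal F_k]$. The two arguments compare as follows.

| Task | Wu et al. (2018) | Section B |
|---|---|---|
| Expand the iterate in past inputs | Unroll its recursion | Not needed |
| Expand the memory in past errors | Unroll a second recursion | Not needed |
| Identify $\Theta^{(k)}$ | Substitute and reorder a double sum | Read it from one update |
| Remove cross terms | Assert independence in a sum of $2t+3$ vectors | Apply (1) twice to one update |

The last step of the original proof can be repaired by deriving pairwise orthogonality from (3), but the other three steps remain. In Section B, the whole past is contained in the one vector $y^{(k)}$.

To compare with QSGD, note that $\Theta^{(k)}$ depends only on the lag $j=t-k$, and write it as $G_j$. For QSGD, $G_j=H^j$.

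**Lemma 2.** *Let $\beta=1-\eta a_1>0$. Then $\|G_j\|/\|H^j\|\to0$ as $j\to\infty$ if and only if $0<\alpha<2\beta$ and $\eta(a_1+a_2)<2$.*

*Proof.* See Section C. ∎

Under these conditions and those of Lemma 1, the term of (5) due to an old quantization error is negligible relative to the corresponding QSGD bound:
$$
\frac{\|\Theta^{(k)}\|^2\,\mathbb E\|\varepsilon^{(k)}\|^2}{\|H^{t-k}\|^2\,\gamma B/P}
\le\frac{1}{(1-\kappa)^2}\cdot\frac{\|G_{t-k}\|^2}{\|H^{t-k}\|^2}\longrightarrow0
\qquad\text{as } t-k\to\infty.
$$
This is the conclusion of Lemma 4 of Wu et al., with the restrictions on $\alpha$ and $\eta$ made explicit. Their argument uses a one-sided semidefinite bound on $G_j$. Such a bound does not by itself control $\|G_j\|$, since already $G_1=H-\alpha I$ can have negative eigenvalues.

## 6. Conclusion

The ECQ-SGD error bound is the variance decomposition of a single martingale, followed by the operator norm inequality. One step of the algorithm is enough to find the increments of this martingale. The resulting proof keeps every constant and needs only conditional unbiasedness and finite variance of the noises.

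## References

Alistarh, D., Grubic, D., Li, J., Tomioka, R., and Vojnovic, M. QSGD: Communication-efficient SGD via gradient quantization and encoding. In *NIPS*, 2017.

Berg Thomsen, D., Taylor, A., and Dieuleveut, A. Tight analyses of first-order methods with error feedback. arXiv:2506.05271, 2025.

Doob, J. L. *Stochastic Processes*. Wiley, 1953.

Frikha, N. and Menozzi, S. Concentration bounds for stochastic approximations. *Electronic Communications in Probability*, 17, 2012.

Khirirat, S., Magnússon, S., and Johansson, M. Compressed gradient methods with Hessian-aided error compensation. arXiv:1909.10327, 2019.

Mania, H., Pan, X., Papailiopoulos, D., Recht, B., Ramchandran, K., and Jordan, M. I. Perturbed iterate analysis for asynchronous stochastic optimization. *SIAM Journal on Optimization*, 27(4), 2017.

Seide, F., Fu, H., Droppo, J., Li, G., and Yu, D. 1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs. In *Interspeech*, 2014.

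Stich, S. U., Cordonnier, J.-B., and Jaggi, M. Sparsified SGD with memory. In *NeurIPS*, 2018.

Stich, S. U. and Karimireddy, S. P. The error-feedback framework: Better rates for SGD with delayed gradients and compressed communication. arXiv:1909.05350, 2019.

Wu, J., Huang, W., Huang, J., and Zhang, T. Error compensated quantized SGD and its applications to large-scale distributed optimization. In *ICML*, PMLR 80:5325–5333, 2018. arXiv:1806.08054.

---

## A. Proof for Lemma 1

The condition $\alpha^2\gamma<1-\rho^2$ gives $\kappa<1$. Put $V=\gamma B/(1-\kappa)^2$ and fix a node $p$. Suppose that $\mathbb E\|h_p^{(k)}\|^2\le V/(1-\rho^2)$, which holds for $k=0$. By (4) and the triangle inequality in $L^2$,
$$
\big(\mathbb E\|\varepsilon_p^{(k)}\|^2\big)^{1/2}\le\sqrt\gamma\,\big(\mathbb E\|g_p^{(k)}+\alpha h_p^{(k)}\|^2\big)^{1/2}\le\sqrt{\gamma B}+\kappa\sqrt V=\sqrt V.
$$
Applying (1) to $h_p^{(k+1)}=\rho h_p^{(k)}-\varepsilon_p^{(k)}$ then gives
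$$
\mathbb E\|h_p^{(k+1)}\|^2\le\frac{\rho^2V}{1-\rho^2}+V=\frac{V}{1-\rho^2}.
$$
By induction, $\mathbb E\|\varepsilon_p^{(k)}\|^2\le V$ for all $k$. Given $\mathcal F_k^+$, the errors of the $P$ nodes are independent and centred, so $\mathbb E\|\varepsilon^{(k)}\|^2\le V/P$. ∎

## B. Proof for Theorem 1

Fix $t$ and let $C_j=\alpha\sum_{i=0}^{j-1}\rho^iH^{j-1-i}$, so that $\Theta^{(k)}=H^{t-k}-C_{t-k}$ for $0\le k\le t$. Splitting off the first summand gives
$$
C_{j+1}=\alpha H^j+\rho C_j,\qquad C_0=0. \tag{6}
$$
For $0\le k\le t+1$, define the $\mathcal F_k$-measurable vector
$$
y^{(k)}=H^{t+1-k}x^{(k)}-\eta\,C_{t+1-k}\,h^{(k)}.
$$
Then $y^{(0)}=H^{t+1}x^{(0)}$ and $y^{(t+1)}=x^{(t+1)}$. For $k\le t$ and $j=t-k$, equations (2) and (6) give
$$
\begin{aligned}
y^{(k+1)}&=H^{j+1}x^{(k)}-\eta(\alpha H^j+\rho C_j)h^{(k)}-\eta H^j\xi^{(k)}-\eta(H^j-C_j)\varepsilon^{(k)}\\
&=y^{(k)}-\eta H^{j}\xi^{(k)}-\eta\,\Theta^{(k)}\varepsilon^{(k)}.
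\end{aligned}
$$
By (3), we may apply (1) with $\mathcal F_k^+$ to split off the last term, and then with $\mathcal F_k$ to split off the middle term:
$$
\mathbb E\|y^{(k+1)}\|^2=\mathbb E\|y^{(k)}\|^2+\eta^2\,\mathbb E\|H^{t-k}\xi^{(k)}\|^2+\eta^2\,\mathbb E\|\Theta^{(k)}\varepsilon^{(k)}\|^2.
$$
Summing over $k=0,\dots,t$, and using $\|Mv\|\le\|M\|\,\|v\|$ and $\Theta^{(t)}=I$, yields (5). ∎

## C. Proof for Lemma 2

Since $G_j=H^j-C_j$, equation (6) becomes
$$
G_{j+1}=\rho G_j+(H-\beta I)H^j,\qquad G_0=I. \tag{7}
$$
The symmetric matrix $H$ has extreme eigenvalues $1-\eta a_2$ and $\beta$. The two conditions in the lemma therefore say that $|\rho|<\beta$ and that the spectrum of $H$ lies in $(-\beta,\beta]$.

Put $m=\|H\|>0$, $r_j=\|G_j\|/m^j$ and $\delta_j=\max_\mu|\mu-\beta|\,|\mu/m|^j$, where $\mu$ ranges over the eigenvalues of $H$. Since $\|H^j\|=m^j$, the ratio in the lemma is $r_j$. By (7) and the triangle inequality,
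$$
|m\,r_{j+1}-\delta_j|\le|\rho|\,r_j. \tag{8}
$$

If both conditions hold, then $m=\beta$ and $\delta_j\to0$, and (8) gives $r_{j+1}\le(|\rho|/\beta)\,r_j+\delta_j/\beta$. Hence $(r_j)$ is bounded, and its upper limit $L$ satisfies $L\le(|\rho|/\beta)L$. So $L=0$.

Conversely, if $r_j\to0$, then (8) gives $\delta_j\to0$. Every eigenvalue of modulus $m$ must then equal $\beta$, so $m=\beta$ and the spectrum lies in $(-\beta,\beta]$. By (7), $G_j$ acts as $\rho^j$ on an eigenvector of $H$ with eigenvalue $\beta$. Thus $(|\rho|/\beta)^j\le r_j\to0$, which forces $|\rho|<\beta$. ∎
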